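# The limits of wavelet direct separation in additive regression models

Claude

*Autonomous unpublished manuscript*

**Abstract**

On a regular lattice, the wavelet transform splits an additive regression into independent univariate sequence models. With two covariates resolved at $N_1\ge N_2$ points, this takes $n=N_1N_2$ observations. We ask whether another design, followed by any processing of the data, can reproduce such sequence models in total variation at a higher resolution. The errors are Gaussian with constant variance, all sizes are dyadic and the number of covariates is fixed.

For unrestricted components, every deterministic design incurs an error of at least $1-Cn/(N_1N_2)$. Randomization does much better. For two covariates, with $N_2\to\infty$ and $N_1\log n=o(n)$, the smallest error over all designs, including sequential ones, is
$$2\Phi\Big(\sqrt{N_1N_2(N_1+N_2)/(8n^2)}\Big)-1+o(1),$$
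and least squares on a randomly paired design attains it. The critical common resolution thus moves from $n^{1/2}$ to $n^{2/3}$. For Hölder components of equal smoothness, the threshold for combining separation with the optimal rates moves from $1/2$ to $1/4$.

Keywords: ADDITIVE MODEL; WAVELET SERIES; LE CAM DEFICIENCY; RANDOMIZED DESIGN; LOWER BOUND

## 1 Introduction

Additive models are attractive because a multivariate problem then behaves like several univariate ones. Stone (1985) established this for rates of convergence, and Horowitz, Klemelä and Mammen (2006) for minimax constants. In its strongest form, the statement would be that the data can be turned into independent univariate data sets, each as precise as if the other components were known. All univariate estimators, tests and confidence sets could then be used unchanged.

Amato and Antoniadis (2001) achieve this on a regular lattice. Their *wavelet direct separation* finds the components in disjoint parts of the tensor wavelet transform and smooths each part separately. The price is resolution: a lattice of $n$ points in dimension $p$ has only $n^{1/p}$ values per covariate, and nothing is seen between them (see also Abramovich and Lahav, 2015). For other designs they propose binning, presmoothing and a simultaneous least squares estimator, none of which is shown to give the same separation.

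The closest later result is that of Jirak, Meister and Rohde (2026). They prove that additive regression is asymptotically equivalent to a white noise model, which splits into independent univariate processes when the covariates are pairwise independent. Results of this kind take the design as given and rely on smoothness, which has to exceed $1/2$ already in one dimension (Brown, Cai, Low and Zhang, 2002). In the theory of linear models, Hansen and Torgersen (1974) and Swensen (1980) compare two given normal experiments, and Kiefer (1958) and Wu (1981) give decision theoretic reasons for randomizing. We know of no earlier determination of the resolution at which the best design stops being separable.

We determine it here, for Gaussian errors and a fixed number of covariates, measuring the failure of separation by Le Cam's (1964) deficiency. Suppose that the components are unrestricted, and let $N_1\ge N_2$ be the two largest resolutions.

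* No deterministic design goes beyond $N_1N_2=O(n)$, even approximately. In the bivariate case the lattice is therefore optimal up to a constant factor.
* Under mild growth conditions, randomized designs give asymptotic separation if and only if $N_1^2N_2=o(n^2)$. Choosing the design points sequentially does not enlarge this range.
* For two covariates we find the exact limit of the smallest deficiency. It is attained by simultaneous least squares on a random fraction of the lattice.

Several ingredients are classical. The design is Satterthwaite's (1959) random balance design, with a rejection step as in Morgan and Rubin (2012). Its analysis combines Stein's (1986) exchangeable pairs with the logarithmic Sobolev inequality. The counting steps in the lower bounds adapt the bound of Welch (1974) and the bound on the efficiency factor of a block design (Kempthorne, 1956). The scale $n^{2/3}$ is familiar from likelihood theory with many parameters (Portnoy, 1988).

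Section 2 formulates the problem and treats deterministic designs. Section 3 treats randomized and sequential designs, and Section 4 gives the consequences for smooth components. The assumptions and all proofs are collected in the Appendix.

## 2 Direct separation on deterministic designs

### 2.1 The separated experiment

We observe $\mathbf X_t=(X_t^1,\dots,X_t^p)\in[0,1]^p$ and
$$Y_t=\sum_{j=1}^p m^j(X_t^j)+U_t,\qquad t=1,\dots,n,\tag{1}$$
with independent standard normal errors. A design is *sequential* if $\mathbf X_t$ may depend on the earlier observations and on external randomness. It is *randomized* if it depends only on external randomness, and *deterministic* if it depends on neither.

Fix dyadic resolutions $N_1\ge\dots\ge N_p$. Apply an orthogonal periodic discrete wavelet transform to the vector $N_j^{-1/2}(m^j(k/N_j))_{0\le k<N_j}$. Since components are identified only up to constants, discard the coarsest scaling coefficient, and call the remaining vector $\mu^j$. The *separated experiment* consists of independent observations
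$$y^j\sim \mathcal N(\mu^j,\,n^{-1}I_{N_j-1}),\qquad j=1,\dots,p.\tag{2}$$
When $p=2$ and $n=N_1N_2$, these are the coefficients that Amato and Antoniadis (2001) read from the first row and column of the transformed data.

Let $P_m$ be the law of the data (1) under a given design, and let $Q_m$ be the law of (2). The deficiency of the design over a class $\mathcal M$ of additive functions is
$$\inf_T\ \sup_{m\in\mathcal M}\ \mathrm{TV}(TP_m,Q_m),\tag{3}$$
where $T$ ranges over Markov kernels and $\mathrm{TV}(P,Q)=\sup_E|P(E)-Q(E)|$. If (3) is less than $\delta$, every procedure for (2) can be run on the data (1), and its risk for any loss with values in $[0,1]$ changes by at most $\delta$.

We write $\delta_{\rm det}\ge\delta_{\rm ran}\ge\delta_{\rm seq}$ for the infima of (3) over the three kinds of design. The design points need not lie on the grids. Until Section 4 the components are unrestricted.

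### 2.2 Balanced designs

Call a design *balanced* if each $X^j$ takes each of the levels $k/N_j$ exactly $n/N_j$ times. Let $H_j\subset\mathbb R^{N_j}$ be the space of vectors with zero sum, and let $H=\bigoplus_jH_j$. With $e_k$ the standard basis vectors, put
$$z_t^j=\sqrt{N_j/n}\,(e_k-\mathbf 1/N_j)\quad\text{if }X_t^j=k/N_j,\qquad z_t=(z_t^1,\dots,z_t^p)\in H.$$
Let $\theta_j$ be the projection of $\sqrt{n/N_j}\,(m^j(k/N_j))_k$ onto $H_j$. Then the mean of $Y_t$ is a constant plus $z_t^T\theta$, and $\sum_tz_t=0$.

The operator $A=\sum_tz_tz_t^T$ on $H$ has identity diagonal blocks. When it is invertible, the least squares estimator satisfies, given the design,
$$\hat\theta=A^{-1}\sum_tz_tY_t\sim \mathcal N(\theta,A^{-1}).\tag{4}$$
This is the simultaneous series estimator of Amato and Antoniadis (2001) with Haar scaling functions. The wavelet transform is an isometry that sends $\theta_j$ to $\sqrt n\,\mu^j$. Hence (2) amounts to an observation from $\mathcal N(\theta,I)$ on $H$.

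**Theorem 1.** *Let Assumption A.1 of the Appendix be satisfied.*

(a) *If $N_1N_2\le n$ and $N_2\ge p-1$, then $\delta_{\rm det}=0$.*

(b) *There is an absolute constant $C$ such that*
$$\delta_{\rm det}\ge 1-\frac{Cn}{N_1N_2}.$$

Part (a) is the classical construction of orthogonal arrays (Rao, 1947), and is included for comparison. Part (b) shows that, once $N_1N_2/n$ is large, the failure is almost total for every point set and every treatment of the data. In particular, neither binning nor presmoothing can repair it.

## 3 Randomized and sequential designs

### 3.1 Least squares on a random fraction of the lattice

Put
$$\kappa_j=\frac1n\sum_{i\ne j}N_i,\qquad \lambda_n^*=\sum_{j=1}^pN_j\kappa_j^2,\qquad \lambda_n=\frac{N_1N_2(N_1+N_2)}{n^2}.$$
Then $\lambda_n\le\lambda_n^*\le(p-1)^3\lambda_n$, so the two agree when $p=2$. With $\Phi$ the standard normal distribution function, let
$$\Psi(\lambda)=2\Phi\big(\sqrt{\lambda/8}\big)-1,\qquad \varepsilon_n=(N_1\log n/n)^{1/4}.$$
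We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm.

**Algorithm 1**

*Step 1.* For each $j$, list every level $k/N_j$ exactly $n/N_j$ times. Permute the $p$ lists independently and uniformly, and use them as the columns of the design.

*Step 2.* If $\|A-I\|>\varepsilon_n$, return to Step 1.

*Step 3.* Observe the responses and compute $\hat\theta$ from (4).

*Step 4.* Use the wavelet coefficients of $\hat\theta_j/\sqrt n$ in place of $y^j$.

Under Assumption A.2, the first draw is accepted with probability tending to one. The algorithm uses neither the noise variance nor any property of the components.

**Theorem 2.** *Let Assumptions A.1 and A.2 be satisfied. Let $f$ be the unconditional density of $\hat\theta-\theta$ in Algorithm 1, which does not depend on $m$. Let $g$ be the centred Gaussian density on $H$ with covariance $\bigoplus_j(1-\kappa_j)^{-1}I$. For large $n$, their Kullback–Leibler divergence satisfies*
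$$\mathrm{KL}(f\,\|\,g)\le C_p\,\lambda_n^*\,(\varepsilon_n+N_p^{-1}).$$
*If $\lambda_n^*$ is bounded, the total variation distance between the law of the output and (2) is $\Psi(\lambda_n^*)+o(1)$.*

Thus the randomization removes the correlations between the estimated coefficients, and only a slight inflation of their variances remains.

### 3.2 Optimality among all designs

**Theorem 3.** *Let Assumptions A.1 and A.2 be satisfied. Then*
$$\Psi(\lambda_n)-o(1)\le\delta_{\rm seq}\le\delta_{\rm ran}\le\Psi(\lambda_n^*)+o(1).$$
*Consequently, $\delta_{\rm seq}$ and $\delta_{\rm ran}$ tend to $0$ if and only if $N_1^2N_2/n^2\to0$, and to $1$ if and only if $N_1^2N_2/n^2\to\infty$. For $p=2$, both equal $\Psi(\lambda_n)+o(1)$.*

For two covariates at resolution $N$, deterministic designs need of order $N^2$ observations. Algorithm 1 has a limiting error of about $0.05$ with $n=8N^{3/2}$. The condition is not one on the total number of coefficients: $N_1$ may be of order $n^{0.9}$ if $N_2=o(n^{0.2})$.

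**Remark 1.** The guarantee of Theorem 2 averages over the randomization. By Theorem 1(b), it fails conditionally on every realized design when $N_1N_2/n\to\infty$.

**Remark 2.** Mean squared errors do not reveal these thresholds, since $\|A^{-1}-I\|\to0$ for all accepted designs. The loss appears in confidence sets. The proofs of the lower bounds exhibit an ellipsoid whose worst-case coverage from the data (1), however it is centred, falls below its average coverage from (2) by the stated amount.

## 4 Smooth components

Now let $m^j$ range over a Hölder ball of exponent $\beta_j>0$. A multiple of $N_j^{-\beta_j}\sin(2\pi N_jx)$ lies in this ball and vanishes on the grid. Hence (2) can give the optimal mean integrated squared error $n^{-2\beta_j/(2\beta_j+1)}$ for every component only if
$$\liminf_n\ N_j\,n^{-1/(2\beta_j+1)}>0\qquad\text{for all }j.$$
We call such resolutions *adequate*.

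**Theorem 4.** *Let Assumptions A.1 and A.3 be satisfied, and let $\beta\le\beta'$ be the two smallest exponents.*

(a) *If $4\beta\beta'\ge1$, there are adequate resolutions with $\delta_{\rm det}=0$ for large $n$. If $4\beta\beta'<1$, then $\delta_{\rm det}\to1$ for all adequate resolutions.*

(b) *If $2\beta(1+4\beta')>1$, there are adequate resolutions with $\delta_{\rm ran}\to0$. If $2\beta(1+4\beta')<1$, then $\delta_{\rm seq}\to1$ for all adequate resolutions.*

(c) *If A.2 holds and $N_j^{2\beta_j+1}\log n=o(n)$ for $j=1,2$, then Theorem 3 remains true over the Hölder balls.*

For a common exponent $\beta$, the results compare as follows.

| Design | Critical resolution | Critical smoothness |
|---|---|---|
| Full lattice | $n^{1/p}$ | $(p-1)/2$ |
| Best deterministic | $n^{1/2}$ | $1/2$ |
| Best randomized or sequential | $n^{2/3}$ | $1/4$ |

We do not settle the boundary $2\beta(1+4\beta')=1$, the exact limit in Theorem 3 for $p\ge3$, or the value of $\delta_{\rm det}$ when $N_1N_2/n$ is bounded and larger than one.

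## Appendix

**Assumption A.1.** The number $p\ge2$ is fixed. The numbers $n\ge N_1\ge\dots\ge N_p\ge2$ are powers of two. Each $U_t$ is $\mathcal N(0,1)$ and is independent of the past and of the external randomness.

**Assumption A.2.** As $n\to\infty$, $N_p\to\infty$ and $N_1\log n=o(n)$.

**Assumption A.3.** The class $\mathcal M$ is given by $\|m^j\|_{C^{\beta_j}[0,1]}\le L$ for all $j$, with fixed $\beta_j>0$ and $L>0$.

Any other fixed error variance reduces to A.1 by rescaling.

### A reduction for the lower bounds

Select any two components, label them 1 and 2, and set the others to zero. Choose powers of two $K_j$ with $4\le K_j\le N_j$. Let $\varphi$ be a $C^\infty$ function with $0\le\varphi\le1$ and $\varphi(0)=1$. We use two settings.

* **Setting I.** Here $K_j=N_j$ and $\varphi$ is supported in $(-1/2,1/2)$. Put $q=1$, $M=1+\eta$ and $\pi_-=\pi_+=\eta$, for a fixed $\eta>0$.
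* **Setting II.** Here $\varphi$ is supported in $(-1,1)$ and $\sum_{k\in\mathbb Z}\varphi(x-k)^2=1$. Put $q=2$, $M=3$, $\pi_-=1$ and $\pi_+=3$.

Let $\varphi_{jk}$ be the 1-periodization of $\varphi(K_jx-k)$, and define
$$f^j(x)=\sqrt{K_j/n}\,(\varphi_{jk}(x))_{0\le k<K_j},\qquad m^j=\alpha_j^Tf^j.$$
The vector $f^j(x)$ has nonnegative entries, at most $q$ of which are nonzero. It satisfies $\|f^j(x)\|^2\le K_j/n$, with equality on the grid.

The matrix
$$B_j=\frac n{N_j}\sum_{k=0}^{N_j-1}f^j(k/N_j)f^j(k/N_j)^T$$
has trace $K_j$, and so has unit diagonal by translation invariance. The Cauchy–Schwarz inequality gives $B_j\preceq qI$. In Setting I, $B_j=I$.

Give $\alpha=(\alpha_1,\alpha_2)$ the centred Gaussian prior with precision matrix
$$\Pi=\mathrm{diag}(\Pi_1,\Pi_2),\qquad \Pi_j=MI-B_j .$$
Then $\pi_-I\preceq\Pi\preceq\pi_+I$. Put $b=M/\pi_-$.

Let $\rho_n$ be the prior probability that $m\notin\mathcal M$. It is zero for unrestricted components. We also have
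$$\|m^j\|_{C^{\beta_j}}\le C K_j^{\beta_j}\sqrt{K_j/n}\,\max_k|\alpha_{jk}|,\qquad \max_k|\alpha_{jk}|=O_P(\sqrt{\log n}).$$
So under A.3,
$$\rho_n\to0\quad\text{if}\quad K_j^{2\beta_j+1}\log n=o(n),\quad j=1,2.\tag{5}$$

In experiment (2), the information matrix for $\alpha_j$ is $B_j$ minus a positive semidefinite matrix of rank one, because the constant has been discarded. Let $\bar\alpha(y)$ be the posterior mean in that experiment. Under the joint law of $\alpha$ and $y$,
$$\xi=\sqrt M\,(\alpha-\bar\alpha(y))\sim \mathcal N(0,I+R),$$
where $R\succeq0$, $\operatorname{rank}R\le2$ and $I+R\preceq bI$.

Now take any sequential design and any kernel $T$. Let $F_j$ be the matrix with rows $f^j(X_t^j)^T$, and put
$$F=(F_1,F_2),\qquad \Lambda=(\Pi+F^TF)/M,\qquad \Sigma=\Lambda^{-1}.$$
We use $[\,\cdot\,]_j$ for the $j$th diagonal block, and $a_k$ for the diagonal entries of $F^TF$. For all design points,
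$$\Sigma\preceq bI,\qquad \operatorname{tr}[\Lambda]_j\le K_j,\qquad a_k=1+M(\Lambda_{kk}-1).\tag{6}$$

Neither the design rule nor $T$ involves $\alpha$. Hence, given the data, the external randomness and the output $y$ of $T$, the vector $\sqrt M(\alpha-\bar\alpha(y))$ is Gaussian with covariance $\Sigma$.

By Anderson's (1955) inequality, shifting a centred Gaussian vector cannot increase the probability of a symmetric convex set. Let $\zeta\sim \mathcal N(0,\Sigma)$. For any fixed $W\succeq0$ and real $c$, the deficiency (3) is therefore at least
$$P(\xi^TW\xi-\operatorname{tr}W\le c)-\sup_F P(\zeta^TW\zeta-\operatorname{tr}W\le c)-\rho_n,\tag{7}$$
where the supremum is over the matrices $F$ that the design can produce.

### Proof of Theorem 1

(a) Let $\mathbb F$ be the field with $N_2$ elements, and choose distinct $c_2,\dots,c_p\in\mathbb F$. Index the observations by
$$(u,v,w)\in\mathbb F^2\times\{1,\dots,n/N_2^2\}.$$
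Identify the level of $X^1$ with $(u,\ w\bmod N_1/N_2)$. For $j\ge2$, obtain the level of $X^j$ from $v+c_ju$ by a map onto $N_j$ levels with fibres of equal size.

For any two covariates, all pairs of levels then occur equally often. So $A=I$, and (4) proves the claim.

(b) We use Setting II with $K_1\ge K_2$, and show that every deterministic design has deficiency at least
$$1-\frac{Cn}{K_1K_2}-\rho_n.\tag{8}$$
Taking $K_j=N_j$ gives the theorem, which is trivial for $N_2<4$ if $C\ge4$.

Let $h=\|(I-\Lambda)_+\|_F$, where the subscript denotes the positive part. We claim that
$$h^2\ge \frac{K_1K_2}{8\cdot27^2\,n}.\tag{9}$$
Since $K_1\le n$, we may suppose that $h\le\sqrt{K_2}/24$.

The sum of $(1-\Lambda_{kk})_+$ over block $j$ is at most $h\sqrt{K_j}$. By the trace bound in (6), so is the sum of $(\Lambda_{kk}-1)_+$. Put $\tau=8h/\sqrt{K_2}$, and let $J_j$ be the set of indices in block $j$ with $\Lambda_{kk}\le1+\tau$. Then $|J_j|\ge7K_j/8$, and
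$$\sum_{k\in J_j}a_k\ge|J_j|-3h\sqrt{K_j}\ge 3K_j/4.$$

The numbers $r_t^j=(n/K_j)\sum_{k\in J_j}F_{tk}^2$ thus lie in $[0,1]$ and have average at least $3/4$. As $F$ has nonnegative entries,
$$\sum_{k\in J_1,\,l\in J_2}\Big(\sum_tF_{tk}F_{tl}\Big)^2\ge\frac{K_1K_2}{n^2}\sum_tr_t^1r_t^2\ge\frac{K_1K_2}{n^2}\sum_t(r_t^1+r_t^2-1)\ge\frac{K_1K_2}{2n}.$$

Split $J_1$ and $J_2$ by parity. One of the four resulting submatrices $G$ of $F_1^TF_2$ has $\|G\|_F^2\ge K_1K_2/(8n)$. Distinct functions $\varphi_{jk}$ of the same parity have disjoint supports. Hence the corresponding principal submatrix of $\Lambda$ is bounded above by
$$(1+\tau)I+\frac13\begin{pmatrix}0&G\\G^T&0\end{pmatrix}.$$
The matrix $G$ has at most $K_2$ singular values $\sigma_i$. By eigenvalue monotonicity and interlacing,
$$h\ge\Big(\sum_i(\sigma_i/3-\tau)_+^2\Big)^{1/2}\ge\|G\|_F/3-\tau\sqrt{K_2}=\|G\|_F/3-8h.$$
This proves (9).

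Since the design is deterministic, we may take $W=(I-\Lambda)_+/h$ in (7). Both quadratic forms then have variance at most $2b^2$. Using $\Sigma-I\succeq I-\Lambda$, their means satisfy
$$0\le E\,\xi^TW\xi-\operatorname{tr}W\le2b,\qquad E\,\zeta^TW\zeta-\operatorname{tr}W\ge h.$$
With $c=h/2$, Chebyshev's inequality bounds (7) below by $1-32b^2/h^2-\rho_n$. Together with (9), this gives (8). ∎

### Proof of Theorem 2

Write $\varepsilon=\varepsilon_n$. Constants depend only on $p$, and $n$ is large.

*Step 1: acceptance.* We use Corollary 10.3 of Mackey et al. (2014). Let $(V_{st})_{s,t\le n}$ be symmetric $d\times d$ matrices with zero sum and norms at most $r$, and put $v=n^{-1}\|\sum_{s,t}V_{st}^2\|$. For a uniform permutation $\pi$, that result states that
$$P\Big(\lambda_{\max}\Big(\sum_sV_{s\pi(s)}\Big)\ge a\Big)\le d\exp\Big(-\frac{a^2}{12v+4\sqrt2\,ra}\Big).$$

For $i\ne j$, apply it to $V_{st}=z_s^i(z_t^j)^T+z_t^j(z_s^i)^T$ on $H_i\oplus H_j$, for which $r,v\le N_1/n$. A uniform balanced design is then rejected with probability at most $Cn\exp(-c\,\varepsilon^{-2}\log n)$. This is smaller than any power of $1/n$.

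The accepted design $D$ is uniform on the set $\Omega$ of balanced designs with $\|A-I\|\le\varepsilon$. On this set, $\|A^{-1}-I\|\le2\varepsilon$.

*Step 2: the score.* The pair consisting of $D$ and $x=\hat\theta-\theta$ has density
$$\omega(D,x)\propto 1_\Omega(D)\,(\det A)^{1/2}\exp(-x^TAx/2).$$
Hence $\nabla\log f(x)=-E[Ax\mid x]$.

For a Gaussian density $g$ with covariance at most $2I$, the logarithmic Sobolev inequality (Gross, 1975) reads $\mathrm{KL}(f\|g)\le\int f\,\|\nabla\log(f/g)\|^2$. With $P_j$ the projection onto $H_j$, we obtain
$$\mathrm{KL}(f\|g)\le\sum_jE\|\Delta_j\|^2,\qquad \Delta_j=E[P_j(A-I)x\mid x]+\kappa_jP_jx.\tag{10}$$

*Step 3: exchanging two design values.* Fix $j$. For observations $s,t$, put
$$u=P_j(z_s-z_t),\qquad v=(I-P_j)(z_s-z_t).$$
These vectors are orthogonal, with $\|u\|^2\le2N_j/n$ and $\|v\|^2\le2\kappa_j$. If $\operatorname{av}$ denotes the average over all $n^2$ pairs, then
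$$\operatorname{av}uu^T=\frac2nP_j,\qquad \operatorname{av}uv^T=\frac2nP_j(A-I).\tag{11}$$

Let $D'$ be obtained by exchanging $X_s^j$ and $X_t^j$, and put $\ell=\omega(D',x)/\omega(D,x)$. The exchange is an involution that changes the sign of $u$ and preserves $v$. It also preserves
$$\frac{\omega(D,x)\,\omega(D',x)}{\omega(D,x)+\omega(D',x)},$$
which we read as zero when both terms vanish. Summing over $D$ gives $E[u(v^Tx)\,\ell/(1+\ell)\mid x]=0$, or equivalently
$$E[u(v^Tx)\mid x]=-E\Big[u(v^Tx)\frac{\ell-1}{\ell+1}\,\Big|\,x\Big].\tag{12}$$

Define $r_{st}$ by
$$\frac{\ell-1}{\ell+1}=\tfrac12(u^Tx)(v^Tx)+r_{st},$$
and put $\gamma=(N_j\kappa_j/n)^{1/2}$, so that $\gamma\le C\varepsilon$. The design $D'$ has matrix $A'=A-uv^T-vu^T$, and
$$\frac{\det A'}{\det A}=(1-u^TA^{-1}v)^2-(u^TA^{-1}u)(v^TA^{-1}v)=1+O(\varepsilon\gamma).$$
If $D'\in\Omega$, it follows that $\log\ell=(u^Tx)(v^Tx)+O(\varepsilon\gamma)$. Since $(\ell-1)/(\ell+1)=\tanh(\tfrac12\log\ell)$ and $|\tanh a-a|\le a^2$, we then have
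$$|r_{st}|\le C\varepsilon\gamma+(u^Tx)^2(v^Tx)^2.$$

If $D'\notin\Omega$, then $|r_{st}|\le1+|u^Tx||v^Tx|$. This event depends only on $D$, and its probability is at most $|\Omega^c|/|\Omega|$, which is $o(\varepsilon^2\gamma^2)$ by Step 1. Gaussian moment bounds, given $D$, now yield
$$E[(v^Tx)^2r_{st}^2]\le C\kappa_j\varepsilon^2\gamma^2=C\varepsilon^2N_j\kappa_j^2/n.\tag{13}$$

*Step 4: averaging.* By (11) and (12),
$$\Delta_j=-\frac n4E[\operatorname{av}(u\,h_{st})\mid x],$$
where
$$h_{st}=h^0_{st}+2(v^Tx)r_{st},\qquad h^0_{st}=(u^Tx)\{(v^Tx)^2-2\kappa_j\}.$$
Here $h_{ts}=-h_{st}$. Also $u=\sqrt{N_j/n}\,(e_{k(s)}-e_{k(t)})$, where $k(s)$ is the level of $X_s^j$.

Let $\bar h_k$ be the mean of $h_{st}$ over all $t$ and all $s$ with $k(s)=k$. Then $\|\operatorname{av}(uh_{st})\|^2=4(nN_j)^{-1}\sum_k\bar h_k^2$. Jensen's inequality and (13) give
$$E\|\Delta_j\|^2\le\frac n2E[h^0_{st}h^0_{s't'}]+C\varepsilon^2N_j\kappa_j^2.\tag{14}$$
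In (14), the indices $s,s'$ are drawn independently from one uniformly chosen level of $X^j$, and $t,t'$ are drawn independently from all observations.

Condition on $D$ and on the four indices, and let $u',v'$ belong to $(s',t')$. The conditional expectation in (14) equals $N_j\kappa_j^2/n$ times a fixed polynomial in the covariances of the Gaussian variables
$$\frac{u^Tx}{\sqrt{N_j/n}},\qquad \frac{u'^Tx}{\sqrt{N_j/n}},\qquad \frac{v^Tx}{\sqrt{\kappa_j}},\qquad \frac{v'^Tx}{\sqrt{\kappa_j}}.$$
These covariances are bounded, and lie within $O(\varepsilon)$ of their values for $x\sim\mathcal N(0,I)$.

Suppose that the four observations have distinct levels for every covariate $i\ne j$. Then $v$ is orthogonal to $u,u',v'$, and $\|v\|^2=2\kappa_j$. The polynomial therefore vanishes for $x\sim\mathcal N(0,I)$, so its actual value is $O(\varepsilon)$.

It remains to bound the probability of a coincidence. A pair containing $t$ or $t'$ shares a level of $X^i$ with probability $1/N_i$. Let $n_{kl}$ count the observations with $X^j$ at level $k$ and $X^i$ at level $l$. For the pair $(s,s')$, the probability is
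$$\frac{N_j}{n^2}\sum_{k,l}n_{kl}^2=\frac{1+\|P_iAP_j\|_F^2}{N_i}\le\frac1{N_i}+\varepsilon^2.$$
Thus $E\|\Delta_j\|^2\le CN_j\kappa_j^2(\varepsilon+N_p^{-1})$, and (10) proves the first assertion.

*Step 5: the limit.* Pass to a subsequence on which $\lambda_n^*\to\lambda<\infty$. Pinsker's inequality gives $\mathrm{TV}(f,g)\to0$.

Let $g_0$ be the standard Gaussian density on $H$. Since $\max_j\kappa_j\to0$, Lyapunov's theorem shows that under $g_0$
$$\log\frac g{g_0}=\frac12\sum_j\big\{\kappa_j\|P_jx\|^2+(N_j-1)\log(1-\kappa_j)\big\}\ \longrightarrow\ \mathcal N(-\lambda/4,\lambda/2)$$
in distribution. Hence $\mathrm{TV}(g,g_0)=E_{g_0}(1-g/g_0)_+\to\Psi(\lambda)$. ∎

### Proof of Theorem 3

The upper bound follows from Theorem 2 along subsequences on which $\lambda_n^*$ is bounded. It is trivial along those on which $\lambda_n^*\to\infty$.

For the lower bound we allow either setting, with $K_1,K_2\to\infty$. Put $V=K_1K_2(K_1+K_2)$, and pass to a subsequence on which $V/n^2\to\lambda\in[0,\infty]$. In (7), take
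$$W=\mathrm{diag}(w_1I,w_2I),\qquad w_1=K_2/\sqrt V,\qquad w_2=K_1/\sqrt V.$$
Then $\|W\|_F=1$, $\|W\|\to0$ and $w_jK_j\to\infty$. Since $R$ has bounded rank and norm, Lyapunov's theorem gives
$$P(\xi^TW\xi-\operatorname{tr}W\le c)\to\Phi(c/\sqrt2).\tag{15}$$

Consider an arbitrary sequence of $n$-point sets, and put
$$d_j=\operatorname{tr}[\Sigma]_j-K_j,\qquad d=w_1d_1+w_2d_2=E\,\zeta^TW\zeta-\operatorname{tr}W.$$
From (6) and the identity $\Sigma+\Lambda-2I=(\Sigma-I)\Lambda(\Sigma-I)$, we get
$$d_j\ge\operatorname{tr}[\Sigma+\Lambda-2I]_j\ge b^{-1}\operatorname{tr}[(\Sigma-I)^2]_j.\tag{16}$$
It follows that
$$\big|\,\|W^{1/2}\Sigma W^{1/2}\|_F-1\big|\le(b\|W\|d)^{1/2},\qquad \|W^{1/2}\Sigma W^{1/2}\|\le b\|W\|\to0.$$
Along a further subsequence on which $d\to d_\infty\in[0,\infty]$, we therefore have
$$P(\zeta^TW\zeta-\operatorname{tr}W\le c)\to\Phi\big((c-d_\infty)/\sqrt2\big).\tag{17}$$
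This uses Lyapunov's theorem if $d_\infty<\infty$, and Chebyshev's inequality otherwise.

We claim that
$$d_\infty\ge d_0:=\frac{\sqrt\lambda}{M(q+\pi_+)}.\tag{18}$$
We may suppose that $d_\infty<\infty$, so that $d_j=o(K_j)$. Since $\Sigma_{kk}\ge1/\Lambda_{kk}$, (16) shows that the sum of $\Lambda_{kk}+\Lambda_{kk}^{-1}-2$ over block $j$ is $o(K_j)$. Hence $a_k=1+o(1)$ for all but $o(K_j)$ indices of that block.

Let $D_1$ be the diagonal part of $F_1^TF_1$. Each row of $F_1$ has at most $q$ nonzero entries, so $F_1^TF_1\preceq qD_1$. Consequently
$$\tilde S:=F_1(qD_1+\pi_+I)^{-1}F_1^T\ \preceq\ S:=F_1(\Pi_1+F_1^TF_1)^{-1}F_1^T\ \preceq\ I,$$
and, summing over block 1,
$$\operatorname{tr}\tilde S=\sum_k\frac{a_k}{qa_k+\pi_+}\ge(1-o(1))\frac{K_1}{q+\pi_+}.$$

Both $\tilde S$ and $F_2F_2^T$ have nonnegative entries. Therefore
$$\operatorname{tr}F_2^T(I-S)F_2\le\sum_t(1-\tilde S_{tt})\|f^2(X_t^2)\|^2\le\frac{K_2}n\,(n-\operatorname{tr}\tilde S).$$
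The Schur complement formula gives $M([\Sigma]_2)^{-1}=\Pi_2+F_2^T(I-S)F_2$, where $\operatorname{tr}\Pi_2=(M-1)K_2$. Applying $a-1\ge1-1/a$ to the eigenvalues of $[\Sigma]_2$, we find
$$d_2\ge K_2-\operatorname{tr}([\Sigma]_2)^{-1}\ge\frac{K_2\operatorname{tr}\tilde S}{nM}\ge(1-o(1))\frac{K_1K_2}{nM(q+\pi_+)}.$$
By symmetry the same bound holds for $d_1$. Since $(w_1+w_2)K_1K_2=\sqrt V$, this proves (18).

The point sets were arbitrary, so (17) and (18) bound the supremum in (7). If $\lambda<\infty$, take $c=d_0/2$. If $\lambda=\infty$, take $c$ arbitrarily large. With (15), and provided that $\rho_n\to0$, we obtain
$$\liminf\delta_{\rm seq}\ge2\Phi(d_0/\sqrt8)-1.\tag{19}$$
In Setting I we have $V/n^2=\lambda_n$ and $d_0=\sqrt\lambda/(1+\eta)^2$. Letting $\eta\downarrow0$ gives the lower bound.

The remaining assertions follow because $\lambda_n$ and $\lambda_n^*$ both have the order of $N_1^2N_2/n^2$. ∎

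### Proof of Theorem 4

For (a) and (b), label the components by increasing smoothness and put $\nu_j=1/(2\beta_j+1)$. Direct calculation shows that $1-\nu_1-\nu_2$ has the sign of $4\beta\beta'-1$, and that $2-2\nu_1-\nu_2$ has the sign of $2\beta(1+4\beta')-1$.

For the positive assertions, let $N_j$ be the largest power of two not exceeding $n^{\nu_j}$. These resolutions are adequate and satisfy A.2. If $\nu_1+\nu_2\le1$, Theorem 1(a) applies. If $2\nu_1+\nu_2<2$, then $\lambda_n^*\to0$ and Theorem 2 applies.

For the negative assertions, take any adequate resolutions. Use Setting II, with $K_j$ the largest power of two not exceeding $n^{\nu_j}/\log n$. Then $K_j\le N_j$ for large $n$, and $\rho_n\to0$ by (5). If $\nu_1+\nu_2>1$, the bound (8) tends to one. If $2\nu_1+\nu_2>2$, then (19) holds with $d_0=\infty$.

For (c), the hypothesis and (5) give $\rho_n\to0$ in Setting I for every $\eta>0$. The proof of Theorem 3 therefore applies unchanged. ∎
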